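\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}

\title{Convex Bounding Process:\\ A Classification of Self-Consistent Markov Bounding Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounding process is a prior that places independently drawn, possibly overlapping blocks in a multi-dimensional space. The Rectangular Bounding Process (RBP) of Fan, Li and Sisson is self-consistent and extends to $\R^D$, but its blocks are axis-aligned boxes. We construct a Convex Bounding Process (CBP) from every locally finite measure on the half-spaces of $\R^D$. Each CBP is self-consistent on all bounded convex domains and extends uniquely to $\R^D$. It is also Markov: two domains with convex union are conditionally independent given their overlap. Our main result is the converse. Every self-consistent Markov bounding process is a CBP, with no assumption of convexity, stationarity or a density. The stationary processes correspond to the centred measures on the unit sphere and have a rejection-free sampler. The RBP is the only member of the family whose covariance is the Laplace kernel.
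\end{abstract}

\section{Introduction}

Random partitions of a feature space are used as priors in regression and relational modelling. Most of them are built by cutting the space. Fan, Li and Sisson~\cite{rbp} proposed instead to place a Poisson number of independent boxes in it. Their main theorem concerns this Rectangular Bounding Process (RBP): its laws on different rectangular domains agree under restriction, and therefore extend uniquely to $\R^D$.

Axis-aligned boxes describe oblique structure poorly. The survey~\cite[Section 4.2]{survey} lists the construction of a self-consistent bounding process with convex polygonal blocks as an open challenge. Self-consistency alone is a weak requirement, since the restrictions of any locally finite Poisson process of sets have it. The RBP has a further property, which comes from its exponential side lengths. When one face of the domain is moved outwards, the continuation of the partition depends only on what is seen near that face. This Markov property makes the extension to a growing domain a local operation.

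In this paper we determine all bounding processes that have both properties. We call them Convex Bounding Processes (CBPs). The results are as follows. (1) Every locally finite measure on half-spaces defines a CBP that is self-consistent, Markov and uniquely extendable to $\R^D$. The domains are arbitrary bounded open convex sets, and the blocks may have oblique facets and a location-dependent law. The theorem of~\cite{rbp} is the case of one particular measure. (2) There are no other self-consistent Markov bounding processes. The blocks are not assumed to be convex or even connected; the Markov property forces each of them to be an intersection of Poisson half-spaces. (3) The stationary CBPs correspond to the finite measures on the sphere with barycentre zero. All of them retain the constant coverage probability and the expected total volume of the RBP.

The main work is in (2). The Markov property implies that the logarithm of the coverage functional is a valuation on polytopes. This valuation induces a finitely additive signed function on sets of half-spaces. We use the concavity of the boundary of a block to bound the total variation of that function, and then show that it yields a positive measure.

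\section{Related Work}

\subsection{Stochastic Partition Processes}

Among cutting-based priors, the step from axis-aligned to oblique geometry has already been taken. The Mondrian process~\cite{mondrian} was generalised by the binary space partitioning-tree process~\cite{bsp} and by random tessellation forests~\cite{rtf}. O'Reilly and Tran~\cite{ot} related these models to the STIT tessellations of Nagel and Weiss~\cite{stit}. Nagel and Biehler~\cite{nb} showed that STIT tessellations are the only consistent members of a wide class of cell division processes. Our classification plays a similar role for bounding processes. The combination of consistency on convex windows with a spatial Markov property goes back to the polygonal fields of Arak and Surgailis~\cite{as}.

\subsection{Boolean Models and Poisson Polyhedra}

Poisson processes of sets, known as Boolean models, are classical, and so is the use of Poisson hyperplane cells as their grains~\cite{matheron,sw}. That model is the stationary CBP with an even directional measure, and we do not claim it as new. Zero cells with a non-even directional measure also occur as limits, for example in~\cite{mm}. Our rule for extending a block is an instance of the strong Markov property of Poisson hulls~\cite[Theorem 3.2]{lm}.

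\subsection{Characterisation Theorems}

The closest earlier converse that we know is due to Matheron~\cite{matheron}. He introduced semi-Markov random sets and described the infinitely divisible ones as Poisson unions of convex sets. He also studied a lack-of-memory property of Poisson polyhedra under erosion. Recently, Ilienko, Molchanov and Vison\`a~\cite{imv} obtained Poisson representations of infinitely divisible random valuations with independent increments. Identity~\eqref{eq:mult} below is a form of Matheron's semi-Markov identity for the complement of one block. We do not assume that this complement is infinitely divisible, so no L\'evy measure is available at the outset, and the task is to construct one. The idea of starting from a finitely additive function on the cells determined by finite point sets comes from Ambartzumian's combinatorial integral geometry~\cite{amb}.

\section{The Convex Bounding Process}

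A \emph{domain} is a nonempty bounded open convex set $X\subset\R^D$, where $D\ge1$. A \emph{block} in $X$ is a nonempty set $C\subset X$ that equals the interior of its closure. The set $\mathcal C_X$ of blocks carries the $\sigma$-field generated by the events $\{K\subset C\}$ with $K$ compact. It is a standard Borel space, because the complements of blocks form a Borel subset of the closed sets with the Fell topology.

A \emph{partition} $\boxplus_X=\{(t_k,C_k)\}_k$ is a finite collection of blocks with distinct labels $t_k\in(0,1)$. As in~\cite{rbp}, the blocks may overlap and need not cover $X$. The labels are the time points of~\cite{rbp} divided by the budget. For $X\subset Y$, the restriction $\pi_{Y,X}$ intersects each block with $X$, keeps its label, and deletes it if it becomes empty.

\begin{definition}\label{def}
A \emph{bounding process} is a family of laws $P^X$, one for each domain, such that $P^X$ is the law of a Poisson process on $(0,1)\times\mathcal C_X$ with intensity $dt\otimes\mu_X$. Here $\mu_X$ is a finite measure with $\mu_X(x\in C)>0$ for every $x\in X$.

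The process is \emph{self-consistent} if $P^Y\circ\pi_{Y,X}^{-1}=P^X$ whenever $X\subset Y$. It is \emph{Markov} if, whenever $X_1$, $X_2$ and $Y=X_1\cup X_2$ are domains, the restrictions of $\boxplus_Y$ to $X_1$ and $X_2$ are conditionally independent given its restriction to $X_1\cap X_2$.
\end{definition}

Thus a bounding process draws a Poisson number of i.i.d.\ blocks, and each point has some chance of being covered. For a self-consistent process, the \emph{coverage functional}
\[
Q(K)=\mu_X(K\subset C),\qquad K\ne\emptyset\text{ compact},
\]
does not depend on the domain $X\supset K$. It determines the process. Indeed, the events $\{K\subset C\}$ form a generating $\pi$-system, and countably many of them cover $\mathcal C_X$.

Let $\HH=\mathbb S^{D-1}\times\R$ be the space of open half-spaces $H(u,s)=\{x:\langle u,x\rangle<s\}$. Fix a budget $\tau>0$ and a measure $\Lambda$ on $\HH$ that is locally finite, that is, finite on compact sets. Put
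\[
[X]=\{H: H\cap X\neq\emptyset,\ X\not\subset H\},\qquad
a(X)=\int\big(\one[H\cap X\ne\emptyset]-\one[0\in H]\big)\,\Lambda(dH).
\]
Both $\Lambda([X])$ and $a(X)$ are finite, since only bounded offsets $s$ contribute. A partition from $\mathrm{CBP}(X,\tau,\Lambda)$ is generated in three steps.
\begin{enumerate}
\item Draw the number of candidates $N\sim\mathrm{Poisson}(\tau e^{a(X)})$.
\item For $k=1,\dots,N$, independently, draw a Poisson process $\eta_k$ on $[X]$ with intensity $\Lambda$, and set $C_k=X\cap\bigcap_{H\in\eta_k}H$.
\item Discard the empty candidates and give the others i.i.d.\ uniform labels.
\end{enumerate}
Section~\ref{sec:sampling} gives a sampler for the stationary case in which nothing is discarded. We write $Z_x$ for the intersection of the members of a Poisson process with intensity $\Lambda$ on $\{H:x\in H\}$. An intersection of no half-spaces is $\R^D$.

\subsection{Coverage Probability and Expected Total Volume}

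\begin{proposition}\label{prop:cover}
For $\mathrm{CBP}(X,\tau,\Lambda)$, the expected number of blocks containing a nonempty compact set $K\subset X$ is
\begin{equation}\label{eq:Q}
Q(K)=\tau\exp\int\big(\one[K\subset H]-\one[0\in H]\big)\,\Lambda(dH).
\end{equation}
The expected total volume of the blocks is $\int_XQ(\{x\})\,dx$.
\end{proposition}

A candidate contains $K$ with probability $\exp(-\Lambda\{H\in[X]:K\not\subset H\})$. The indicator of the set in the exponent is $\one[H\cap X\neq\emptyset]-\one[K\subset H]$. Multiplying by $\tau e^{a(X)}$ gives~\eqref{eq:Q}, and Fubini's theorem gives the volume. In particular $Q(\{x\})>0$, so the CBP is a bounding process.

\subsection{Self-Consistency}

Each block $C$ of the CBP in $X$ has a unique minimal finite set $E(C)$ of half-spaces with $C=X\cap\bigcap_{H\in E(C)}H$. Its members correspond to the facets of $C$ inside $X$.

\begin{proposition}\label{prop:sc}
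Let $X\subset Y$ be domains, let $\boxplus_Y\sim\mathrm{CBP}(Y,\tau,\Lambda)$, and let $\boxplus_X=\pi_{Y,X}(\boxplus_Y)$.
\begin{enumerate}
\item The partition $\boxplus_X$ has law $\mathrm{CBP}(X,\tau,\Lambda)$.
\item Given $\boxplus_X$, its blocks extend independently. A block $C$ extends to
\[
Y\cap\bigcap_{H\in E(C)\cup\zeta_C}H,
\]
where $\zeta_C$ is a Poisson process with intensity $\Lambda$ on $\{H\in[Y]:C\subset H\}$. The blocks of $\boxplus_Y$ that miss $X$ form an independent Poisson process.
\item The CBP is Markov.
\end{enumerate}
\end{proposition}

\subsection{Classification and Extension}

Let $\Omega_{\R^D}$ consist of the collections of distinctly labelled blocks in $\R^D$ of which only finitely many meet each domain. It carries the $\sigma$-field generated by the restrictions to domains. A polytope is the convex hull of a nonempty finite set, and may have any dimension.

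\begin{theorem}\label{thm:main}
For a bounding process in $\R^D$, the following are equivalent.
\begin{enumerate}
\item[(i)] It is self-consistent and Markov.
\item[(ii)] It is self-consistent, its blocks are almost surely convex, and for all polytopes $K,L$ with convex union,
\begin{equation}\label{eq:mult}
Q(K\cup L)\,Q(K\cap L)=Q(K)\,Q(L).
\end{equation}
\item[(iii)] It is $\mathrm{CBP}(\cdot,\tau,\Lambda)$ for some $\tau>0$ and some locally finite measure $\Lambda$ on $\HH$.
\end{enumerate}
In this case the pair $(\tau,\Lambda)$ is unique, and there is exactly one probability measure on $\Omega_{\R^D}$ that restricts to $P^X$ on every domain $X$. Under this measure, the blocks covering a given point $x$ are a $\mathrm{Poisson}(Q(\{x\}))$ number of independent copies of $Z_x$.
\end{theorem}

The theorem also characterises Poisson zero cells. Let $Z$ be a random open convex set that contains $0$ almost surely and contains each other point with positive probability. Suppose that $K\mapsto\mathbb P(K\subset Z)$ satisfies~\eqref{eq:mult}. Take $\mu_X$ to be the law of $Z\cap X$ on the event that it is nonempty. The theorem then shows that $Z$ has the law of $Z_0$, the cell at the origin of a Poisson hyperplane process.

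Two examples show the role of the hypotheses. First, blocks cannot be allowed to be arbitrary open sets. The domain with a homogeneous Poisson set of points removed would give a self-consistent Markov process with non-convex blocks.

Second, it is not enough to assume~\eqref{eq:mult} for axis-aligned boxes. Take Gumbel's bivariate exponential survival function~\cite{gumbel}, $q(l_1,l_2)=e^{-l_1-l_2-l_1l_2/4}$. With $p=(1+l_1/4)(1+l_2/4)\ge1$, we have $\partial_1^2\partial_2^2q=(p^2-p+\tfrac18)q>0$. Consider the stationary Poisson process of rectangles with this intensity of side lengths. Integration by parts shows that its coverage functional equals $q(l_1,l_2)$ on an $l_1\times l_2$ box, so~\eqref{eq:mult} holds for boxes. It is not a CBP, because $\log q$ is not homogeneous of degree one, as~\eqref{eq:Qstat} below would require.

\subsection{Stationarity}

A self-consistent process is \emph{stationary} if translating a domain translates the law of its partition. A finite measure $\nu$ on $\mathbb S^{D-1}$ is \emph{centred} if $\int u\,\nu(du)=0$. Let $h_K(u)=\max_{x\in K}\langle u,x\rangle$.

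\begin{theorem}\label{thm:stat}
The stationary self-consistent Markov bounding processes are exactly the CBPs with $\Lambda=\nu\otimes ds$ and $\nu$ centred. For these,
\begin{equation}\label{eq:Qstat}
Q(K)=\tau\exp\Big(-\int h_K\,d\nu\Big).
\end{equation}
Each point is covered by a $\mathrm{Poisson}(\tau)$ number of blocks, and the expected total volume in $X$ is $\tau\vol(X)$. On axis-aligned boxes $X$, the choice
\[
\nu_\lambda=\lambda\sum_{d=1}^D(\delta_{e_d}+\delta_{-e_d})
\]
gives $\mathrm{RBP}(X,\tau,\lambda)$, with each box identified with its interior.
\end{theorem}

If $\nu$ is even, then $Z_x$ is the cell containing $x$ in a stationary Poisson hyperplane tessellation. Uniform $\nu$ gives an isotropic prior. For $D\ge2$ a centred measure need not be even. For example, let $\nu=\sum_{i=0}^D\lambda_i\delta_{u_i}$, where $\lambda_i>0$, the $u_i$ span $\R^D$, and $\sum_i\lambda_iu_i=0$. The blocks in $\R^D$ are then homothetic simplices, each specified by $D+1$ numbers in place of the $2D$ needed for a box. This block law does not arise from any stationary Poisson hyperplane tessellation, since it is not invariant under $x\mapsto-x$.

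\section{Application to Regression Trees}

\subsection{CBP-Regression Trees}

Following~\cite{rbp}, attach i.i.d.\ square-integrable weights $\omega_k$ to the blocks and put $f(x)=\sum_k\omega_k\one[x\in C_k]$. The covariance formula for Poisson sums gives
\[
\Cov(f(x),f(y))=\E[\omega_1^2]\,Q(\{x,y\}).
\]
In the stationary case, $Q(\{x,y\})=\tau\exp(-\frac12\int|\langle u,x-y\rangle|\,\nu(du))$. Kernels of this form also arise from Mondrian and STIT partitions~\cite{balog,ot}. The classification shows that the RBP is determined by its kernel, even among non-stationary processes with arbitrary blocks.

\begin{proposition}\label{prop:laplace}
Suppose that a self-consistent Markov bounding process satisfies $Q(\{x,y\})=\tau e^{-\lambda\|x-y\|_1}$ for all $x,y\in\R^D$, where $\tau,\lambda>0$. Then it is $\mathrm{CBP}(\cdot,\tau,\nu_\lambda\otimes ds)$, that is, the RBP.
\end{proposition}

\subsection{Sampling for CBP-Regression Trees}\label{sec:sampling}

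The birth and death moves of~\cite{rbp} require the expected number of blocks and a way to draw one block from the prior. We give both for every stationary CBP, when $X$ is the interior of a polytope.

Let $F$ range over the nonempty faces of $\overline X$, including $\overline X$ itself. Write $k=\dim F$, let $N_F$ be the outer normal cone of $\overline X$ at $F$, and let $p_F$ be the orthogonal projection onto the linear space parallel to $F$. Call $v\in\R^D$ \emph{generic} if, for every $F$ and every $0\le j<k$,
\[
p_Fv\notin\operatorname{span}(p_Fu_1,\dots,p_Fu_j)\quad\text{for $\nu^{j}$-almost all }(u_1,\dots,u_j).
\]
By Fubini's theorem, Lebesgue-almost every $v$ is generic. Fix such a $v$ and define
\begin{align*}
J_F(u_1,\dots,u_k)&=|\det(p_Fu_1,\dots,p_Fu_k)|\;\one[v\in N_F+\cone(u_1,\dots,u_k)],\\
w_F&=\frac{\vol_k(F)}{k!}\int J_F\,d\nu^k .
\end{align*}
For a vertex $F$ this means $w_F=J_F=\one[v\in N_F]$.

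\begin{proposition}\label{prop:sampler}
For centred $\nu$, the number of blocks of $\mathrm{CBP}(X,\tau,\nu\otimes ds)$ is Poisson with mean $\tau\sum_Fw_F$. The blocks are independent, and each can be drawn as follows.
\begin{enumerate}
\item Choose a face $F$ with probability proportional to $w_F$, and a uniform point $z\in F$.
\item Draw $(u_1,\dots,u_k)$ with law proportional to $J_F\,d\nu^k$, and independently draw $Z_z$.
\item Return $X\cap Z_z\cap\bigcap_{i=1}^kH(u_i,\langle u_i,z\rangle)$.
\end{enumerate}
\end{proposition}

For example, take $X=\prod_d(0,L^{(d)})$, $\nu=\nu_\lambda$ and $v=(-1,\dots,-1)$. Only the faces through the origin contribute, and the one with free coordinates $I$ has $w_F=\prod_{d\in I}\lambda L^{(d)}$. Hence $\sum_Fw_F=\prod_d(1+\lambda L^{(d)})$, the point $z$ is the initial corner of the box, and we recover the sampler of~\cite{rbp}.

\section{Conclusion}

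We have extended the self-consistency theorem for the RBP to a family of bounding processes indexed by all locally finite measures on half-spaces, and strengthened it by a Markov property. This provides the convex polygonal blocks asked for in~\cite{survey}, in every dimension. The family cannot be enlarged: under Definition~\ref{def}, it contains every self-consistent Markov bounding process. Our results concern the prior only, and the predictive performance of the new members remains to be tested.

\appendix

\section{Proof for Proposition~\ref{prop:sc} (Self-Consistency)}

We use the restriction, mapping and marking theorems for Poisson processes. We also use the multivariate Mecke formula~\cite[Theorem 4.4]{lp}: if $\eta$ is Poisson with finite intensity $\Gamma$ and $g\ge0$ is measurable, then
\[
\E\sum g(H_1,\dots,H_k,\eta)=\int\E\,g\Big(H_1,\dots,H_k,\eta+\sum_i\delta_{H_i}\Big)\,d\Gamma^k.
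\]
The sum on the left is over ordered $k$-tuples of distinct points of $\eta$, with multiple points counted separately.

\paragraph{Proposition 2.1: The restriction is a CBP.}
The set $[Y]$ is the disjoint union of $[X]$, its members containing $X$, and its members missing $X$. The last part has measure $a(Y)-a(X)$, and a candidate that uses it misses $X$. The candidates that do not use it have a Poisson count with mean $\tau e^{a(Y)}e^{a(X)-a(Y)}=\tau e^{a(X)}$. Their intersections with $X$ are determined by independent Poisson processes on $[X]$. They are therefore distributed as the candidates of $\mathrm{CBP}(X,\tau,\Lambda)$. \qed

\paragraph{Proposition 2.2: The extension rule.}
For a finite family $E$ of half-spaces, write $C^X(E)=X\cap\bigcap_{H\in E}H$. Call a set $E$ irredundant if $C^X(E)\neq\emptyset$ and deleting any member enlarges $C^X(E)$.

Suppose that $E$ is irredundant and $C^X(E')=C^X(E)$. We claim that $E\subset E'$. For $H\in E$, the open convex set $C^X(E\setminus\{H\})$ has points inside and outside $H$. It therefore meets $\partial H$ in a nonempty relatively open set. This set lies in $X\cap\partial C^X(E)$, so it is covered by the boundaries of the members of $E'$. One of these boundaries must equal $\partial H$. The corresponding half-space contains $C^X(E)$, so it is $H$. Thus $E(C)$ is well defined. It is measurable, being the inverse of a Borel injection.

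Let $\eta$ be Poisson on $[Y]$ with intensity $\Lambda$, and let $f\ge0$ be measurable on $\mathcal C_Y$. Let $\mathcal I_k$ be the set of $k$-tuples of different half-spaces that form an irredundant set $E$. By the claim,
\[
\one[C^X(\eta)\ne\emptyset]\,f(C^Y(\eta))
=\sum_{k\ge0}\frac1{k!}\sum\frac{\one[C^X(E)\subset H\text{ for all }H\in\eta]}{\prod_{H\in E}\eta(\{H\})}\,f(C^Y(\eta)),
\]
where the inner sum is over the $k$-tuples of points of $\eta$ that lie in $\mathcal I_k$. The denominator corrects for multiple points.

Apply the Mecke formula. For fixed $E$, split $\eta$ into three independent parts: its points in $E$, its points that do not contain $C^X(E)$, and the rest. The first part affects only the denominator. The second must be empty. Hence the expectation equals
\[
\sum_{k\ge0}\frac1{k!}\int_{\mathcal I_k}\gamma(E)\;\E f\big(C^Y(E\cup\zeta_{C^X(E)})\big)\,d\Lambda^k,
\]
with a weight $\gamma(E)\ge0$ that does not depend on $f$. Here we used that repeating a member of $E$ does not change the intersection. The block $C^Y(E\cup\zeta_{C^X(E)})$ restricts to $C^X(E)$. So this formula identifies the conditional law of a block given its nonempty restriction. The marking and restriction theorems give the statement for the whole partition. \qed

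\paragraph{Proposition 2.3: The CBP is Markov.}
Let $Y=X_1\cup X_2$ and $X_0=X_1\cap X_2$. Since $Y$ is connected, $X_0$ is nonempty and is a domain. Apply the extension rule with $X=X_0$.

A block that misses $X_0$ is connected, so it cannot meet both $X_1$ and $X_2$. Such blocks therefore form two independent Poisson processes, one on each side.

Now let $C$ be a block in $X_0$ and put $P=C^Y(E(C))$, so that $P\cap X_0=C$. If $C\subset H$, then the convex set $P\setminus H$ misses $X_0$. It too cannot meet both $X_1$ and $X_2$. Hence the two families
\[
\{H\in[Y]:C\subset H,\ P\cap X_i\not\subset H\},\qquad i=1,2,
\]
are disjoint. The restriction of the extended block to $X_i$ depends only on $C$ and on the points of $\zeta_C$ in the $i$-th family. The two restrictions are thus conditionally independent. Different blocks extend independently, which completes the proof. \qed

\section{Proof for Theorem~\ref{thm:main} (Classification and Extension)}

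Proposition~\ref{prop:sc} shows that (iii) implies (i). Below, $B_R$ is the open ball of radius $R$ about the origin.

\subsection{The Markov property implies (ii)}

Let $X_1$, $X_2$ and $Y=X_1\cup X_2$ be domains, and put $X_0=X_1\cap X_2$.

\paragraph{The blocks are convex.}
Let $N_i$ count the blocks that meet $X_i$ and miss $X_0$. It is a function of $\boxplus_{X_i}$. By the Poisson property, $(N_1,N_2)$ is independent of $\boxplus_{X_0}$. The Markov property then makes $N_1$ and $N_2$ independent, so
\begin{equation}\label{eq:null}
\mu_Y(C\text{ meets }X_1\text{ and }X_2\text{ and misses }X_0)=\Cov(N_1,N_2)=0 .
\end{equation}

Let $C$ be a block in a domain $X$. Suppose that $x,y\in C$ and that some $z\in[x,y]$ lies outside $\overline C$. Choose a rational linear functional $f$ with $f(x)<f(z)<f(y)$, and rationals $r_1<f(z)<r_2$ close to $f(z)$. Choose a thin neighbourhood $Y\subset X$ of $[x,y]$ that is the interior of a rational polytope. Put $X_1=Y\cap\{f<r_2\}$ and $X_2=Y\cap\{f>r_1\}$. These choices can be made so that $X_0$ lies in a ball about $z$ that misses $C$. Then $C\cap Y$ belongs to the event in~\eqref{eq:null}.

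There are only countably many such pairs $(X_1,X_2)$. By self-consistency, $\mu_X$-almost every $C$ satisfies $[x,y]\subset\overline C$ for all $x,y\in C$. Then $\overline C$ is convex, and so is its interior $C$.

\paragraph{The coverage functional is multiplicative.}
For a domain $U\subset Y$, put $q(U)=\mu_Y(U\subset C)$, which does not depend on $Y$. Let $M_i$ count the blocks containing $X_i$, for $i=0,1,2$. Suppose that $q(X_0)>0$. Given $\boxplus_{X_0}$, the $M_0$ blocks containing $X_0$ are independent with law $\mu_Y(\,\cdot\mid X_0\subset C)$. Therefore
\[
0=\Cov(M_1,M_2\mid\boxplus_{X_0})=M_0\left(\frac{q(Y)}{q(X_0)}-\frac{q(X_1)q(X_2)}{q(X_0)^2}\right).
\]
Since $M_0>0$ with positive probability, $q(Y)q(X_0)=q(X_1)q(X_2)$. If $q(X_0)=0$, both sides of this identity vanish.

Let $K,L$ be polytopes with convex union, and let $K^r$ be the open $r$-neighbourhood of $K$. Clearly $K^r\cup L^r=(K\cup L)^r$. Every segment from $K$ to $L$ meets $K\cap L$, so also $K^r\cap L^r=(K\cap L)^r$. Apply the identity to $K^r$ and $L^r$. Blocks are open, so $q(K^r)\uparrow Q(K)$ as $r\downarrow0$, and likewise for the other three sets. This gives~\eqref{eq:mult}. \qed

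\subsection{Condition (ii) implies (iii)}

Assume (ii). We shall construct a unique locally finite measure $\Lambda$ such that, for all nonempty compact convex sets $K,L$,
\begin{equation}\label{eq:rep}
\log Q(K)-\log Q(L)=\int\psi_{K,L}\,d\Lambda,\qquad \psi_{K,L}(H)=\one[K\subset H]-\one[L\subset H].
\end{equation}
The functional $Q$ is decreasing. Since blocks are open and convex,
\begin{equation}\label{eq:cont}
Q(K)=Q(\conv K),\qquad Q(K+\overline{B_r})\uparrow Q(K)\quad\text{as }r\downarrow0 .
\end{equation}

We first check that $Q$ is positive. If a box has $Q=0$, bisect it across a longest side. By~\eqref{eq:mult}, one of the halves has $Q=0$. Repeating this gives boxes with $Q=0$ that shrink to a point $x$. Then~\eqref{eq:cont} gives $Q(\{x\})=0$, contrary to Definition~\ref{def}. So $\log Q$ is finite on all nonempty compact sets.

\paragraph{Step 1: A finitely additive function on half-spaces.}
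We use two classical facts.
\begin{itemize}
\item[(V)] Let $\phi$ be a real function on polytopes with $\phi(K\cup L)+\phi(K\cap L)=\phi(K)+\phi(L)$ whenever $K\cup L$ is convex. If $\sum_jc_j\one_{P_j}=0$ for finitely many polytopes $P_j$ and integers $c_j$, then $\sum_jc_j\phi(P_j)=0$. This is the extension theorem of Volland and Groemer; see~\cite[Section 6.2]{schneider}.
\item[(E)] There is a linear functional on the span of the indicators of relatively open convex polyhedra, bounded or not, that takes the value $(-1)^k$ on each nonempty one of dimension $k$. This is the combinatorial Euler characteristic; see~\cite[Chapter 4]{vdd}.
\end{itemize}

\begin{lemma}\label{lem:add}
Let $S_1,\dots,S_n$ be nonempty finite sets and $c_1,\dots,c_n$ integers. If $\sum_jc_j\one[S_j\subset H]=0$ for all $H\in\HH$, then $\sum_jc_j\log Q(S_j)=0$.
\end{lemma}

\begin{proof}
Taking $H$ to contain all the $S_j$ gives $\sum_jc_j=0$. Fix $x\in\R^D$ and let
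\[
W_j=\{u\in\R^D:\langle u,y-x\rangle<0\text{ for all }y\in S_j\}.
\]
This is an open convex polyhedron, and it is nonempty exactly when $x\notin\conv S_j$. The hypothesis, applied to the half-spaces with $x$ on their boundary, gives $\sum_jc_j\one_{W_j}=0$. By (E), $\sum_jc_j\one[x\notin\conv S_j]=0$. Hence $\sum_jc_j\one_{\conv S_j}=0$, and (V) applies to $\phi=\log Q$.
\end{proof}

By Lemma~\ref{lem:add}, there is an additive map $m$ on the integer combinations of the functions $H\mapsto\one[S\subset H]$ that sends each such function to $\log Q(S)$. For finite sets $S\neq\emptyset$ and $T$, define the \emph{cell}
\[
A(S,T)=\{H:S\subset H,\ T\cap H=\emptyset\}.
\]
Write $m(A)$ for $m(\one_A)$. Inclusion--exclusion gives
\begin{equation}\label{eq:cell}
m(A(S,T))=\sum_{T'\subset T}(-1)^{|T'|}\log Q(S\cup T').
\end{equation}

\paragraph{Step 2: The total variation is bounded.}
We introduce local coordinates on $\HH$. Given a half-space $H^*$, choose orthonormal affine coordinates $(y,z)\in\R^{D-1}\times\R$ in which $H^*=\{z<0\}$. Choose affinely independent points $v_1,\dots,v_D\in\R^{D-1}$. For $b\in\R^D$, let $f_b$ be the affine function with $f_b(v_i)=b_i$, and put $H_b=\{z<f_b(y)\}$. The map $b\mapsto H_b$ is a homeomorphism onto the open set of half-spaces whose outer normal has positive $z$-component. We call it a \emph{chart} at $H^*$, and identify $b$ with $H_b$.

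A half-space that contains a point and omits a point vertically above it belongs to the chart. Consequently, for $\alpha_i<\beta_i$, the box $\prod_i(\alpha_i,\beta_i]$ is the cell with $S=\{(v_i,\alpha_i)\}_i$ and $T=\{(v_i,\beta_i)\}_i$. We call these $2D$ points its defining points.

A set $G\subset\R^D$ is in \emph{general position} if no $D+1$ of its points lie on a hyperplane. For finite $G$, let $\mathcal A(G)$ be the family of nonempty cells $A(S,G\setminus S)$ with $\emptyset\neq S\subsetneq G$.

\begin{lemma}\label{lem:bv}
For every $R>0$ there is $M_R<\infty$ such that
\[
\sum_{A\in\mathcal A(G)}|m(A)|\le M_R
\]
for every finite set $G\subset B_R$ in general position.
\end{lemma}

\begin{proof}
All cells of $\mathcal A(G)$ lie in the compact set $\HH_R=\{H(u,s):|s|\le R\}$. Cover $\HH_R$ by finitely many sets $V_1,\dots,V_n$, each of which is the box $(-1,1]^D$ in some chart. Let $G_0$ be the set of all their defining points. These choices do not depend on $G$.

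Fix $j$ and work in the chart of $V_j$. Write $|\cdot|$ for the maximum norm. Choose $\rho>0$ with $B_R\cup G_0\subset\{|y|\le\rho\}$, and $c\ge1$ with $|f_b(y)|\le c|b|$ whenever $|y|\le2\rho$. Let $1/\eps$ be a positive integer, and divide $V_j$ into the grid cubes $I_\alpha=\alpha+(0,\eps]^D$. Define the polytopes
\begin{align*}
K_\alpha&=\{(y,z):|y|\le2\rho,\ z=f_\alpha(y)-2c\eps\},\\
L_\alpha&=\{(y,z):|y|\le\rho,\ |z-f_\alpha(y)|\le c\eps\}.
\end{align*}
They all lie in one compact set $W$ that does not depend on $G$ or $\eps$. Fix a domain $X\supset W$.

\emph{Dividing a cube into cells.}
Every $H\in I_\alpha$ contains $K_\alpha$. A point of $G\cup G_0$ outside $L_\alpha$ belongs either to every $H\in I_\alpha$ or to none. Let $F_\alpha\subset L_\alpha$ consist of $(G\cup G_0)\cap L_\alpha$ and the defining points of $I_\alpha$.

The set $L_\alpha$ lies in a slab of width at most $2c\eps$. By general position we can choose $\eps$, depending on $G$, so that every such slab contains at most $D$ points of $G$. Then $F_\alpha$ has at most $N=3D+2Dn$ points.

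The cube $I_\alpha$ is a disjoint union of cells of the form
\[
\{H:K_\alpha\subset H,\ H\cap F_\alpha=S\},\qquad S\subsetneq F_\alpha,
\]
where $K_\alpha$ may be replaced by its vertex set. We call these the small cells of $I_\alpha$. On each of them, $H\cap(G\cup G_0)$ is constant.

\emph{Bounding one cube.}
Since $F_\alpha\setminus S\neq\emptyset$, the signs in~\eqref{eq:cell} sum to zero. The value of $m$ on the small cell indexed by $S$ is therefore
\[
\sum_{T\subset F_\alpha\setminus S}(-1)^{|T|}\log\frac{Q(K_\alpha\cup S\cup T)}{Q(K_\alpha)}.
\]
Each logarithm has absolute value at most
\[
\log\frac{Q(K_\alpha)}{Q(K_\alpha\cup L_\alpha)}
\le\frac{Q(K_\alpha)-Q(K_\alpha\cup L_\alpha)}{Q(W)}
=\frac{\mu_X(\mathcal E_\alpha)}{Q(W)},
\]
where $\mathcal E_\alpha=\{C:K_\alpha\subset C,\ L_\alpha\not\subset C\}$. There are at most $3^N$ pairs $(S,T)$. So the sum of $|m|$ over the small cells of $I_\alpha$ is at most $3^N\mu_X(\mathcal E_\alpha)/Q(W)$.

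\emph{Summing over cubes.}
We claim that a convex block $C$ lies in at most $(9c+1)^D$ of the events $\mathcal E_\alpha$. Let $g(y)=\sup\{z:(y,z)\in C\}$ be its upper boundary. If $C\in\mathcal E_\alpha$, then
\[
w=g-f_\alpha+2c\eps
\]
is finite, concave and nonnegative on $\{|y|\le2\rho\}$. Take $(y_0,z_0)\in L_\alpha\setminus C$. This point lies vertically above a point of $K_\alpha\subset C$. Hence $g(y_0)\le z_0$, and so $w(y_0)\le3c\eps$.

For each $i$, write $y_0=\frac13v_i+\frac23y'$. Since $|y_0|,|v_i|\le\rho$, we have $|y'|\le2\rho$. Concavity and nonnegativity give $w(v_i)\le3w(y_0)$, that is,
\[
0\le g(v_i)-\alpha_i+2c\eps\le9c\eps .
\]
The number $g(v_i)$ does not depend on $\alpha$. So at most $9c+1$ grid values of $\alpha_i$ are possible, which proves the claim.

It follows that the sum of $|m|$ over all small cells of $V_j$ is at most
\[
3^N(9c+1)^D\,\mu_X(\mathcal C_X)/Q(W).
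\]
This bound depends on neither $G$ nor $\eps$.

\emph{Combining the charts.}
Because $H\cap G_0$ is constant on a small cell of $V_j$, that cell is either contained in $V_1\cup\dots\cup V_{j-1}$ or disjoint from it. Keep only the cells of the second kind. Together they partition $\bigcup_jV_j$. Because $H\cap G$ is also constant on each of them, every member of $\mathcal A(G)$ is a disjoint union of kept cells. Additivity of $m$ and the $n$ bounds above prove the lemma.
\end{proof}

\paragraph{Step 3: A signed measure satisfying~\eqref{eq:rep}.}
Fix $R$. Let $G_1\subset G_2\subset\cdots$ be finite sets whose union is dense in $B_R$ and in general position. Pick a half-space $H_A$ in each cell $A\in\mathcal A(G_n)$, and put
\[
\Gamma_n=\sum_{A\in\mathcal A(G_n)}m(A)\,\delta_{H_A}.
\]
If $K',L'$ are convex hulls of nonempty subsets of $G_n$, then $\psi_{K',L'}=\sum_A\psi_{K',L'}(H_A)\one_A$. Applying $m$ gives
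\begin{equation}\label{eq:discrete}
\int\psi_{K',L'}\,d\Gamma_n=\log Q(K')-\log Q(L').
\end{equation}
By Lemma~\ref{lem:bv}, we may pass to a subsequence along which the positive and negative parts of $\Gamma_n$ converge weakly on $\HH_R$. Let $\Lambda_R$ be the difference of the two limits, and let $\kappa$ be their sum.

Note that $K\subset H(u,s)$ exactly when $h_K(u)<s$. Call a nonempty compact convex set $K\subset B_R$ \emph{good} if $\kappa\{s=h_K(u)\}=0$. Let $K,L$ be good. The discontinuities of $\psi_{K,L}$ are $\kappa$-null, so $\int\psi_{K,L}\,d\Gamma_n\to\int\psi_{K,L}\,d\Lambda_R$.

For small $\delta>0$, choose $K',L'$ as in~\eqref{eq:discrete} with $K\subset K'\subset K+\overline{B_\delta}$ and $L\subset L'\subset L+\overline{B_\delta}$. The portmanteau theorem for closed sets gives
\begin{align*}
&\Big|\int\psi_{K,L}\,d\Lambda_R-\log Q(K')+\log Q(L')\Big|\\
&\qquad\le\kappa\{h_K(u)\le s\le h_K(u)+\delta\}+\kappa\{h_L(u)\le s\le h_L(u)+\delta\}.
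\end{align*}
Let $\delta\downarrow0$ and use~\eqref{eq:cont}. This proves~\eqref{eq:rep} for $\Lambda_R$ and good $K,L$.

Now let $K,L\subset B_R$ be any nonempty compact convex sets. The sets $K+\overline{B_r}$ and $L+\overline{B_r}$ are good for all but countably many small $r$. Moreover, $\one[h_K(u)+r<s]\to\one[h_K(u)<s]$ everywhere as $r\downarrow0$. By dominated convergence and~\eqref{eq:cont}, $\Lambda_R$ satisfies~\eqref{eq:rep} for all such $K,L$.

\paragraph{Step 4: The measure is positive and unique.}
Let $H^*=H(u,s)$ with $|s|<R$. Choose a chart at $H^*$ with all points $(v_i,0)$ in $B_R$. For $\alpha$ near $0$ and small $\eps>0$, put
\[
K=\conv\{(v_i,\alpha_i):1\le i\le D\},\qquad L=\conv\big(K\cup\{(\bar v,\bar\alpha+\eps)\}\big),
\]
where a bar denotes the average over $i$. Both sets lie in $B_R$. The added point is vertically above the centroid of $K$. Hence $\psi_{K,L}$ is the indicator of the subset $\alpha+\eps\Delta$ of the chart, where
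\[
\Delta=\{b:b_i>0\text{ for all }i,\ \bar b\le1\}.
\]
By Step 3,
\begin{equation}\label{eq:simplex}
\Lambda_R(\alpha+\eps\Delta)=\log Q(K)-\log Q(L)\ge0 .
\end{equation}
Let $\xi$ be a continuous function supported in a small neighbourhood of $0$. Fubini's theorem and uniform continuity give
\[
\int\xi\,d\Lambda_R=\lim_{\eps\downarrow0}\frac1{\vol(\eps\Delta)}\int\xi(\alpha)\,\Lambda_R(\alpha+\eps\Delta)\,d\alpha .
\]
Together with~\eqref{eq:simplex}, this shows that $\Lambda_R$ is nonnegative on $\{|s|<R\}$. It also shows that any locally finite signed measure satisfying~\eqref{eq:rep} for $K,L\subset B_R$ is determined on $\{|s|<R\}$ by $Q$.

The restrictions of the $\Lambda_R$ to $\{|s|<R\}$ therefore fit together into one locally finite measure $\Lambda\ge0$. For $K,L\subset B_R$, the function $\psi_{K,L}$ vanishes outside $\{|s|<R\}$. So $\Lambda$ satisfies~\eqref{eq:rep}, and it is the only locally finite measure that does.

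Take $L=\{0\}$ and $\tau=Q(\{0\})$ in~\eqref{eq:rep}. By~\eqref{eq:cont}, this gives~\eqref{eq:Q} for every nonempty compact $K$. Since $Q$ determines the process, (iii) follows. Conversely, any pair $(\tau,\Lambda)$ representing the process satisfies $\tau=Q(\{0\})$ and~\eqref{eq:rep}, by Proposition~\ref{prop:cover}. So the pair is unique. \qed

\subsection{Extension to the whole space}

The spaces of partitions of $B_1,B_2,\dots$ are standard Borel, and their laws are compatible under restriction. Kolmogorov's extension theorem gives a unique law on compatible sequences $(\boxplus_{B_n})_n$ with these marginals. Taking the union of the blocks that carry the same label identifies such sequences with the elements of $\Omega_{\R^D}$. Every domain $X$ lies in some $B_n$, so the restriction to $X$ has law $P^X$.

For $x\in B_n$, the number of candidates containing $x$ is Poisson with mean $Q(\{x\})$. Conditioning a candidate to contain $x$ restricts its Poisson process to $\{H\in[B_n]:x\in H\}$. These candidates are thus independent copies of $Z_x\cap B_n$. This holds for all large $n$, which proves the last assertion. \qed

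\section{Proof for Theorem~\ref{thm:stat} (Stationarity)}

By Theorem~\ref{thm:main}, it suffices to consider CBPs. A CBP is stationary exactly when $Q$ is translation invariant. In that case every translate of $\Lambda$ satisfies~\eqref{eq:rep}. By uniqueness, $\Lambda$ is invariant under $(u,s)\mapsto(u,s+\langle u,x\rangle)$ for every $x\in\R^D$.

Test this invariance against $\xi(u)\chi(s)$, with $\xi$ continuous and $\chi$ smooth and compactly supported. Differentiating in $x_d$ at $x=0$ gives $\int u_d\,\xi(u)\chi'(s)\,d\Lambda=0$. Replace $\xi$ by $u_d\xi$ and sum over $d$, to get $\int\xi(u)\chi'(s)\,d\Lambda=0$. So $\Lambda$ is invariant under shifts of $s$, and hence $\Lambda=\nu\otimes ds$ with $\nu$ finite.

For such $\Lambda$, integrating over $s$ in~\eqref{eq:Q} gives~\eqref{eq:Qstat}. Since $h_{K+x}(u)=h_K(u)+\langle u,x\rangle$, this functional is translation invariant exactly when $\nu$ is centred. Then $Q(\{x\})=\tau$ for all $x$, and Proposition~\ref{prop:cover} gives the statements on coverage and volume.

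It remains to identify the RBP. Let $K\subset X=\prod_d(0,L^{(d)})$ be compact, and let $p_d$ and $q_d$ be its least and greatest $d$-th coordinates. In~\cite{rbp} the expected number of boxes is $\tau\prod_d(1+\lambda L^{(d)})$, and the sides of a box are independent. The $d$-th side starts at a point with law $(\delta_0+\lambda\,ds)/(1+\lambda L^{(d)})$ on $[0,L^{(d)}]$. Its length is exponential with rate $\lambda$, cut off at the end of the domain. So the expected number of boxes containing $K$ is
\[
\tau\prod_d\Big(e^{-\lambda q_d}+\int_0^{p_d}\lambda e^{-\lambda(q_d-s)}\,ds\Big)=\tau\prod_de^{-\lambda(q_d-p_d)}.
\]
This is~\eqref{eq:Qstat} for $\nu_\lambda$, so the two laws agree. \qed

\section{Proof for Proposition~\ref{prop:laplace} (Laplace Kernel)}

By Theorem~\ref{thm:main}, the process is a CBP with budget $Q(\{0\})=\tau$. By~\eqref{eq:Q},
\begin{equation}\label{eq:l1}
\Lambda\{H:x\in H,\ y\notin H\}=\lambda\|x-y\|_1 .
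\end{equation}
For any three points $x,y,z$,
\[
\one[x,z\in H,\ y\notin H]\le\one[x\in H,\ y\notin H]+\one[y\in H,\ z\notin H]-\one[x\in H,\ z\notin H].
\]
Hence $\Lambda\{x,z\in H,\ y\notin H\}=0$ whenever $\|x-z\|_1=\|x-y\|_1+\|y-z\|_1$.

Suppose that the normal $u$ of $H$ has two nonzero coordinates $u_d$ and $u_{d'}$. Choose a rational point $y\notin H$. For a large integer $n$, both $x=y-n\operatorname{sgn}(u_d)e_d$ and $z=y-n\operatorname{sgn}(u_{d'})e_{d'}$ lie in $H$. Thus $H$ belongs to one of countably many null sets, and $\Lambda$ is concentrated on the normals $\pm e_d$. Taking $x$ and $y$ on the $d$-th axis in~\eqref{eq:l1} shows that $\Lambda$ equals $\lambda\,ds$ on each of these normals. \qed

\section{Proof for Proposition~\ref{prop:sampler} (Sampling)}

We count each block at its extreme point in the direction $v$, as is usual for cells of hyperplane tessellations~\cite[Chapter 10]{sw}. Let $\eta$ be Poisson on $[X]$ with intensity $\nu\otimes ds$. By the Mecke formula, the following hold almost surely for every face $F$, with $k=\dim F$.
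\begin{itemize}
\item[(a)] If the boundaries of some members $H(u_i,s_i)$ of $\eta$ have a common point in $F$, then the vectors $p_Fu_i$ are linearly independent.
\item[(b)] The vector $p_Fv$ is not in the span of the projected normals of fewer than $k$ members of $\eta$.
\end{itemize}
For (a), a linear dependence would force a nontrivial affine equation on the offsets $s_i$, which is a Lebesgue-null condition. Property (b) follows because $v$ is generic.

Let $C=X\cap\bigcap_{H\in\eta}H$ and $P=\overline X\cap\bigcap_{H\in\eta}\overline H$. If $P\ne\emptyset$, then $C\neq\emptyset$. Indeed, take a point of $P$ in the relative interior of a face $F$. By (a), a small move within $F$ makes all constraints from $\eta$ strict, and a further small move enters $X$.

Call $(F,\{H_1,\dots,H_k\})$, with $H_i=H(u_i,s_i)\in\eta$, an \emph{anchor} if the following hold: $J_F(u_1,\dots,u_k)>0$; the boundaries $\partial H_i$ have a common point $z$ in the relative interior of $F$; and all other members of $\eta$ contain $z$. For an anchor, $z\in P$ and $v$ lies in the normal cone of $P$ at $z$. So $z$ maximises $\langle v,\cdot\rangle$ on $P$.

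Conversely, let $z$ be a maximiser, lying in the relative interior of $F$. Let $u_1,\dots,u_j$ be the normals of the members of $\eta$ whose boundaries contain $z$. Optimality gives $v\in N_F+\cone(u_1,\dots,u_j)$. Applying $p_F$ and using (b) gives $j\ge k$. Then (a) gives $j=k$ and $J_F>0$, so $z$ comes from an anchor. The set of maximisers is therefore finite, and being convex it is a single point. Hence there is exactly one anchor if $C\ne\emptyset$, and none otherwise.

Let $f\ge0$ be measurable on $\mathcal C_X$, with $f(\emptyset)=0$. Write $f(C)$ as a sum over anchors and apply the Mecke formula. For fixed normals with $J_F>0$, substitute $s_i=\langle u_i,z\rangle$ with $z$ in the relative interior of $F$. The Jacobian is $|\det(p_Fu_1,\dots,p_Fu_k)|$. All the resulting half-spaces lie in $[X]$, because their boundaries strictly separate points of $F$.

As in Proposition~\ref{prop:cover}, the remaining half-spaces all contain $z$ with probability $e^{-a(X)}Q(\{z\})/\tau=e^{-a(X)}$. This also holds for $z\in\partial X$, since $\Lambda\{z\in\partial H\}=0$. Given this event, their intersection with $X$ has the law of $X\cap Z_z$. Multiplying by $\tau e^{a(X)}$, we obtain
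\[
\int f\,d\mu_X=\tau\sum_F\frac1{k!}\int J_F(u_1,\dots,u_k)\int_F\E f\Big(X\cap Z_z\cap\bigcap_{i=1}^kH(u_i,\langle u_i,z\rangle)\Big)\,dz\,d\nu^k .
\]
When $J_F>0$, the set inside $f$ is almost surely nonempty, by the same two small moves from $z$. Taking $f=1$ on $\mathcal C_X$ gives $\mu_X(\mathcal C_X)=\tau\sum_Fw_F$. Dividing by this mass gives the stated sampler. \qed

\end{document}
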